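\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\RN}{\mathcal{RN}}\newcommand{\T}{\mathsf T}
\newcommand{\D}{\mathcal D}\newcommand{\Ne}{\mathcal N}
\newcommand{\one}{\mathbf 1}\newcommand{\mm}{\mathfrak m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Sl}{Sl}

\begin{document}
\title[Double descent in fixed dimension]{Implicit Regularization of Randomized ReLU Networks at Finite Width:\\ Double Descent in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

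\begin{abstract}
A shallow ReLU network with random first layer, trained by gradient descent, converges to a spline-type estimator if its width $n$ tends to infinity while the number $N$ of data points stays fixed. We study the regime in which $n$ and $N$ are comparable. For inputs and neurons drawn uniformly from a sphere of any fixed dimension $d\ge3$ and $n/N\to\gamma\neq1$, we prove that the excess risk after unregularized training converges to the noise variance times a finite number $V_d(\gamma)$. The curve $V_d$ diverges at $\gamma=1$ and is bounded away from this point. This establishes double descent for ReLU features without a high-dimensional limit, a Gaussian surrogate or a ridge penalty. The main step is a bound on the small singular values of the feature matrix: $(1+\varepsilon)N$ random neurons suffice for stable interpolation, with no logarithmic loss.
\end{abstract}
\maketitle

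\section{Introduction}
In a randomized shallow network (RSN) the first layer is sampled once and only the output weights are trained. Heiss, Teichmann and Wutte \cite{HTW} describe the function that such a ReLU network learns. For fixed data and infinite width, both weight decay and gradient descent lead to an infinite generalized additive model (IGAM), a multivariate relative of the smoothing spline.

A practical network need not be much wider than its training set. When the two sizes are comparable, experiments show \emph{double descent} \cite{BHMM}. The test error explodes as the width $n$ approaches the sample size $N$, and it falls again once $n$ is slightly larger. The second descent is an effect of implicit regularization, since the network then fits all the noise. This paper proves that it occurs for ReLU networks whose input dimension is fixed.

\subsection{Related Work}
Mei and Montanari \cite{MM} compute the risk of the same spherical model when the dimension grows in proportion to $n$ and $N$. They fix a ridge penalty and remove it after the limit. Linear models and polynomial scalings of the dimension are treated in \cite{HMRT,HLM}. The formulas of Defilippis, Loureiro and Misiakiewicz \cite{DLM} do not refer to the dimension, but assume a positive ridge and concentration of quadratic forms in the eigenfunctions. Our results assume neither.

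Holzm\"uller \cite{Hol}, building on Mourtada \cite{Mou}, proves a general \emph{lower} bound on the expected risk which diverges at $n=N$. It does not show that the risk comes down again. For random Fourier features, Chen and Schaeffer \cite{CS} obtain upper bounds when $n$ and $N$ differ by a logarithmic factor. At infinite width and fixed dimension, interpolation with Sobolev-type kernels is inconsistent \cite{RZ,Buc}, and bounded but non-vanishing (``tempered'') risk was predicted in \cite{Mal}. We know of no earlier proof that the ridgeless risk of ReLU features stays bounded in fixed dimension when $n/N$ tends to a constant greater than one.

Several of our tools have precedents. Treating localized and delocalized vectors separately follows Rudelson and Vershynin \cite{RV}. Tracking the trace of an inverse through rank-one updates is familiar from \cite{SV}. Comparing a forward with a backward martingale is an idea of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ}.

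\subsection{Preliminaries}
Gradient flow started at zero converges to the least-squares solution of minimal norm. Its sensitivity to noise is governed by the inverse squares of the singular values of the $N\times n$ feature matrix. In fixed dimension this matrix is determined by $O(n+N)$ random numbers, and nearby points produce almost equal rows. Matrix concentration only applies after logarithmic oversampling. Knowing the limiting spectrum is not sufficient either, because a single tiny singular value can dominate the risk.

\subsubsection{Our Contribution}
\begin{itemize}
\item We show that the risk of the unregularized network has a finite deterministic limit for every ratio $n/N\to\gamma\ne1$, with a pole at $\gamma=1$ (Theorem~\ref{thm:dd}).
\item We show that the interpolation threshold is $(1+o(1))N$, and we control an inverse moment of all singular values above it (Theorem~\ref{thm:edge}).
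\end{itemize}

\subsection{Notation}
The sphere $\Sp=S^d\subset\R^{d+1}$ carries the uniform probability measure. We put $\sigma(s)=s_+$, $\sigma_x=\sigma(\ip x\cdot)$ and
\[\rho(x,y)=(1-\ip xy^2)^{1/2},\qquad \Sl(x,r)=\{v\in\Sp:|\ip xv|\le r\}.\]
For $r\le1$ the \emph{slab} $\Sl(x,r)$ has measure of order $r$. We write $A^+$ for the pseudoinverse and $\|A\|_p$ for the Schatten norm. Constants $c,C>0$ may depend on $d$ and other fixed parameters, but never on $N$, $n$ or a ridge parameter.

Section~\ref{sec:rsn} defines the model, Section~\ref{sec:main} states the results and Section~\ref{sec:concl} discusses them. All proofs are in Appendix~\ref{sec:proofs}.

\section{Randomized Shallow Neural Networks on the Sphere}\label{sec:rsn}
\begin{definition}[RSN]
For neurons $v_1,\dots,v_n\in\Sp$ and weights $w\in\R^n$, let $\RN_w=\sum_kw_k\sigma_{v_k}$. The \emph{feature matrix} of inputs $x_1,\dots,x_N\in\Sp$ is $\Phi=(\sigma(\ip{x_i}{v_k}))\in\R^{N\times n}$.
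\end{definition}
On the hemisphere where the last coordinate is positive, dividing by that coordinate turns $\RN_w$ into a network with biases on $\R^d$, as in \cite{HTW}. Let $\T\alpha=\int_\Sp\alpha(v)\sigma_v\,dv$. The least value of $\|\alpha\|_{L^2}^2$ with $f=\T\alpha$ is the spherical counterpart of the IGAM penalty.

\begin{assumption}\label{as}
The dimension $d\ge3$ is fixed, and:
\begin{enumerate}[a)]
\item All $x_i$ and $v_k$ are independent and uniform on $\Sp$.
\item The labels are $y_i=f^*(x_i)+\epsilon_i$. The $\epsilon_i$ are i.i.d., independent of inputs and neurons, centered and of variance $\varsigma^2$.
\item The target has finite penalty: $f^*=\T\alpha$ with $\alpha\in L^2(\Sp)$.
\end{enumerate}
\end{assumption}

\begin{definition}[Trained weights and risk]
Let $w^T$ be the gradient flow of $|\Phi w-y|^2$ at time $T$, started at zero, and let $w^\infty=\Phi^+y$ be its limit. Let $w^{*,\tilde\lambda}$ minimize $|\Phi w-y|^2+\tilde\lambda|w|^2$. The \emph{risk} of an estimator $w$ is $\mathcal R(w)=\E_\epsilon\|\RN_w-f^*\|_{L^2}^2$.
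\end{definition}

\section{Main Theorems}\label{sec:main}
Assumption~\ref{as} is in force from now on.

\subsection{RSN and Gradient Descent $\to$ Double Descent}
\begin{theorem}[Double descent in fixed dimension]\label{thm:dd}
There is a continuous function $V_d:(0,\infty)\setminus\{1\}\to(0,\infty)$ with the following property. If $N\to\infty$ and $n/N\to\gamma\in(0,\infty)\setminus\{1\}$, then
\[\mathcal R(w^\infty)\longrightarrow\varsigma^2V_d(\gamma)\quad\text{in probability.}\]
With constants depending only on $d$,
\begin{align}
V_d(\gamma)&\ge\frac{\min(\gamma,1)}{|\gamma-1|}&&(\gamma\ne1),\label{eq:pole}\\
c\min(\gamma,1)\le V_d(\gamma)&\le C\min(\gamma,1)&&(\gamma\notin(\tfrac12,2)).\label{eq:sides}
\end{align}
The same limit holds for $w^T$ if $TN^{1-3/d}\to\infty$, and for $w^{*,\tilde\lambda}$ if $\tilde\lambda=o(N^{1-3/d})$.
\end{theorem}
\begin{proof}See Appendix~\ref{sec:pfdd}.\end{proof}

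\subsection{Stable Interpolation with $(1+\varepsilon)N$ Neurons}
Most of the work goes into the following statement. By symmetry it applies to $\Phi^\top$ when there are more data points than neurons.

\begin{theorem}[Small singular values]\label{thm:edge}
There is an absolute constant $p>1$ such that for every $\gamma>1$ and all $n\ge\gamma N$ the following holds, with $C=C(d,\gamma)$. On an event $\mathcal E$ of probability at least $1-CN^{-1/4}$ the matrix $\Phi$ has rank $N$, and
\[\E\Big[\one_{\mathcal E}\,\tr\Big(\frac{\Phi\Phi^\top}{nN^{-3/d}}\Big)^{-p}\Big]\le CN.\]
\end{theorem}
\begin{proof}See Appendix~\ref{sec:pfedge}.\end{proof}

\begin{remark}
The range $\gamma>1$ cannot be extended to any $\gamma<1$. The scale $nN^{-3/d}$ is also sharp: by \eqref{eq:eff} below, most eigenvalues of $\Phi\Phi^\top$ are at most a constant multiple of it. We obtain $p=802/801$ and only use that $p>1$.
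\end{remark}

\section{Conclusion}\label{sec:concl}
For $n\approx\gamma N$ with $\gamma\neq1$, our results combine to
\[\mathcal R(w^T)\overset{T\to\infty}{\approx}\mathcal R(w^\infty)\overset{N\to\infty}{\approx}\varsigma^2V_d(\gamma).\]
The classical first descent takes place at widths $n=o(N)$. On the scale $n\asymp N$ the risk starts at zero, diverges at the interpolation threshold, and descends to a level of order $\varsigma^2$. Any fixed percentage of surplus neurons is enough for implicit regularization to temper the overfitting. No value of $\gamma$ makes it harmless.

\subsection{Further Extensions}
We have no closed formula for $V_d$ and no upper bound matching \eqref{eq:pole} as $\gamma\to1$. The proof uses rotation invariance, so other input laws remain open. The restriction $d\ge3$ enters, among other places, through an inverse moment of the nearest-neighbor distance. We expect close pairs of inputs to make the risk diverge for $d\le2$ and $\gamma>1$, but do not prove this.

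\appendix
\section{Proofs}\label{sec:proofs}
Throughout, $N$ is assumed to be sufficiently large.

\subsection{Auxiliary Results}
The operator $\T$ multiplies spherical harmonics of degree $l$ by a number of size $O((1+l)^{-(d+3)/2})$ \cite[Appendix D]{Bach}. In particular $\T:L^2\to H^{(d+3)/2}$ is bounded. Note that $\int\sigma_x\otimes\sigma_x\,dx=\T^2$.

The quantity $\Ne_t(A)=\tr A(A+t)^{-1}$ is concave in $A\succeq0$ and depends only on the nonzero spectrum. Let $\Sigma_0$ be the Gram matrix of the $\sigma_{v_k}$ in $L^2$. Jensen's inequality, first in the inputs and then in the neurons, gives
\begin{equation}\label{eq:eff}
\E\Ne_t(\Phi^\top\Phi)\le\E\Ne_t(N\Sigma_0)\le\Ne_t(nN\T^2)\le C(nN/t)^{d/(d+3)}.
\end{equation}

\begin{lemma}[Counting form of the matrix Chernoff bound]\label{le:ch}
Let $Y_i$ be finitely many independent operators of rank at most one on a separable Hilbert space, with $0\preceq Y_i\preceq I$. Put $B=\sum\E Y_i$. For $u\ge2$, each of $\sum Y_i-2B$ and $B/2-\sum Y_i$ has in expectation at most $2e^{-u}\tr B$ eigenvalues above $u$.
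\end{lemma}
\begin{proof}
By compression and monotone convergence we may assume finite dimension. Let $Z$ be either operator. For independent symmetric $X_i$ one has $\E\tr e^{\sum X_i}\le\tr\exp(\sum\log\E e^{X_i})$ \cite[Lemma 3.4]{Tro}. Since $\log\E e^{Y_i}\preceq2\E Y_i$ and $\log\E e^{-Y_i}\preceq-\E Y_i/2$, we get $\E\tr e^Z\le\tr I$. Hence $\E\tr(e^Z-I-Z)\le\tr B$. The function $e^z-1-z$ is nonnegative, and is at least $e^u/2$ for $z\ge u$.
\end{proof}

\begin{lemma}[Changing the sampling rate]\label{le:thin}
Let $F$ be a bounded measurable function of finitely many coordinates in $\Sp\cup\{\emptyset\}$. Suppose each coordinate is \emph{increasing} or \emph{decreasing}: replacing $\emptyset$ by a point always changes $F$ by an amount in $[0,1]$, respectively in $[-1,0]$. Let the $\xi_i$ be independent, uniform on $\Sp$ with probability $p_i$ and $\emptyset$ otherwise. Define $\xi'$ likewise with rates $p_i'$. Let $\theta>0$ satisfy $p_i(e^\theta-1)\le\theta p_i'$ for increasing coordinates and $p_i(1-e^{-\theta})\ge\theta p_i'$ for decreasing ones. Then $\E e^{\theta F(\xi)}\le e^{\theta\E F(\xi')}$.
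\end{lemma}
\begin{proof}
For one coordinate write $F(x)=F(\emptyset)\pm\Delta(x)$ with $\Delta\in[0,1]$. By convexity,
\[\E e^{\theta(F(\xi)-F(\emptyset))}\le1+p_1(e^{\pm\theta}-1)\textstyle\int\Delta\le\exp(\pm\theta p_1'\int\Delta).\]
Averaging $F$ over one coordinate of $\xi'$ preserves the hypothesis for the others. The claim follows by induction.
\end{proof}

From now on ``polynomial'' means a polynomial of degree less than $d+3$, unless a degree is specified.

\begin{lemma}[Detecting a kink]\label{le:1d}
Let $A^-,A^+\subset[-r,r]$ have measure at least $cr$, with $\sup A^-\le\inf A^+$. There are functions $\psi^0,\psi^1$, supported on $A^-\cup A^+$, bounded by $C$ and orthogonal to polynomials, such that
\[\int\psi^0(s)(s-\tau)_+\,ds=-r\tau,\qquad\int\psi^1(s)(s-\tau)_+\,ds=r^2\]
for all $\tau\in[\sup A^-,\inf A^+]$.
\end{lemma}
\begin{proof}
Rescale to $r=1$. By the Remez inequality, the Gram matrix of the monomials on $A^\pm$ has a uniformly bounded inverse. On $A^\pm$ let $\psi^j$ be the polynomial with $\int_{A^\pm}\psi^js^l\,ds=\pm\delta_{jl}$ for $0\le l<d+3$.
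\end{proof}

\begin{definition}[Segments]
Fix $r\le1$. A \emph{segment} is a map $b(s)=\omega+se$, $|s|\le r$, with $\omega,e$ orthonormal. Its \emph{directions} are the points $b(s)/|b(s)|$. For $x\in\Sp$ we use two measures on segments.
\begin{itemize}
\item Under $\mm_x$, we have $e=x$ and $\omega$ is uniform on $\Sp\cap x^\perp$.
\item The measure $\mm'_x$ is $r^{-1}$ times the uniform law of $(\omega,e)$, restricted to $|\ip\omega x|\le r$.
\end{itemize}
Let $\mm$ be either one. Extend $g\in L^2(\Sp)$ to a positively $1$-homogeneous function. Define $\D g\in L^2(\mm\otimes ds)$ by subtracting from each $s\mapsto g(b(s))$ its $L^2$-projection onto polynomials.
\end{definition}

Both measures have bounded mass and the following two properties.
\begin{enumerate}[(i)]
\item The image of $\mm\otimes ds$ under the direction map has bounded density on $\Sp$.
\item The segments meeting $y^\perp$ have measure at most $C\min(1,r/\rho(x,y))$.
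\end{enumerate}
For (ii), note that such segments satisfy $|\ip\omega y|\le r$. As $d\geq3$, one-dimensional marginals of $S^{d-1}$ and two-dimensional marginals of $S^d$ have bounded densities.

The next lemma says that near the kink of $\sigma_{x_i}$, any combination of the other features is almost a polynomial on each segment.

\begin{lemma}\label{le:bessel}
Let $h=N^{-1/d}$, fix $i$, and take $\mm=\mm_{x_i}$ or $\mm'_{x_i}$. There is a function $Z\ge1$ of the inputs, with every moment bounded uniformly in $N$, such that
\[\Big\|\D\sum_{j:\,\rho(x_i,x_j)\ge\rho}a_j\sigma_{x_j}\Big\|^2\le Zr^3(r/\rho)^{1/2}|a|^2\]
for all $a\in\R^N$, all $\rho\in(0,h]$ and all \emph{dyadic} radii $r=2^{-l}h$, $l\ge0$.
\end{lemma}
\begin{proof}
Condition on $x_i$ and fix $r$. By (i) and Taylor's formula, $\|\D g\|\le Cr^k\|g\|_{H^k}$ for $k=0$ and $k=d+3$. Interpolation gives $\|\D\T\|^2\le Cr^{d+3}$. Put $z_j=\D\sigma_{x_j}$ for $j\ne i$. Then
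\[\Big\|\sum_j\E z_j\otimes z_j\Big\|\le CNr^{d+3}\le Cr^4/h.\]
The function $\sigma_{x_j}$ is $1$-Lipschitz, and it is linear on segments missing $x_j^\perp$. By (ii), $\|z_j\|^2\le Cr^3\min(1,r/\rho(x_i,x_j))$.

We have to bound the norm of $\sum z_j\otimes z_j$ over the indices in the statement. The number $K$ of indices with $\rho(x_i,x_j)<h$ has bounded moments, and they contribute at most $CKr^3(r/\rho)^{1/2}$.

The shell $2^kh\le\rho(x_i,x_j)<2^{k+1}h$, $k\ge0$, contains at most $C2^{kd}$ points on average. By Lemma~\ref{le:ch}, its contribution is at most twice its mean plus $Cu_k2^{-k}(r^4/h)I$, where $\PP(u_k>u)\le C2^{kd}e^{-u}$. Summing over $k$, the shells contribute at most $Z_rr^4/h$ in norm, where $Z_r$ has bounded moments. Take $Z=1+CK+\sum_l2^{-l/2}Z_{2^{-l}h}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:edge}}\label{sec:pfedge}
In this subsection $h=N^{-1/d}$ and $\kappa=Nh^3$. A neuron $v$ contributes the column $m(v)=(\sigma_{x_i}(v))_{i\le N}$. For $t>0$ put
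\[G=(\Phi\Phi^\top+t)^{-1},\qquad q(v)=m(v)^\top Gm(v),\qquad R_i=|Ge_i|/G_{ii}.\]
The ratio $R_i$ measures how far the $i$-th column of $G$ is from being localized at $i$. We use two standard identities.
\begin{enumerate}[(F1)]
\item Adding a column $m(v)$ subtracts from $G$ a matrix $zz^\top$ with $z^\top G^{-1}z\le1$. The \emph{leverage} $m(v)^\top G_{\rm new}m(v)$ of the new column equals $q(v)/(1+q(v))$.
\item Deleting row $i$ subtracts $zz^\top$ with $z=Ge_i/\sqrt{G_{ii}}$, if the smaller inverse is padded with zeros. Here $z^\top G^{-1}z=1$ and $|z|^2=G_{ii}R_i^2$.
\end{enumerate}
In particular, $q$ increases when rows are added and decreases when columns are added.

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
There are five steps. The first four are carried out in the lemmas that follow this proof.
\begin{enumerate}[step 1]
\item Few singular values are small (Lemma~\ref{le:1}).
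\item Hence $q(v)$ is bounded in probability, uniformly in $t$ (Lemma~\ref{le:2}).
\item Hence $q$ is bounded on most of every slab (Lemma~\ref{le:3}).
\item Hence $G_{ii}$ is rarely large unless $R_i$ is large (Lemma~\ref{le:4}). Precisely, for $t\ge\kappa N^{-5/4}$ and $1\le R\le N^{1/100}$,
\begin{equation}\label{eq:loc}
\big\|\kappa G_{ii}\one_{\{R_i\le R\}}\big\|_{L^{21/20}(\PP)}\le CR^{14}.
\end{equation}
\item Large values of $R_i$ would make $\tr G$ blow up as rows are added.
\end{enumerate}
We now carry out step 5. Let $n=\lceil\gamma N\rceil$, $t=\kappa N^{-5/4}$, $N_2=\lfloor\sqrt\gamma N\rfloor$ and $N_1=\lfloor(N+N_2)/2\rfloor$. For $N\le j\le N_2$ let $G^{(j)}$ be the inverse formed from $j$ i.i.d.\ inputs, with $t$ and $\kappa$ kept fixed. Let $R_j$ be the ratio of its last column, and put
\[X_j=\kappa G^{(j)}_{jj}\le N^{5/4},\qquad u_j=\frac\kappa N\E\tr G^{(j)}=\frac jN\E X_j.\]
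Since $n\ge\sqrt\gamma j$, the bound \eqref{eq:loc} applies to each $X_j$. By (F2), $D_j:=N(u_j-u_{j-1})=\E X_jR_j^2$. Therefore
\[u_j\le CR^{14}+CD_j/R^2.\]
If $u_j$ exceeds a large constant, we choose $R=u_j^{1/200}$ and obtain $D_j\ge cu_j^{1.01}$. This implies $u_{j-1}^{-0.01}-u_j^{-0.01}\ge c/N$. The sequence $u_j$ increases, so summation over $N_1<j\le N_2$ yields $u_{N_1}\le C$.

It follows that $D_j\le C$ for some $j\in(N,N_1]$. Fix this $j$. For $1\le a\le N^{5/4}$ and $R=a^{1/400}$, \eqref{eq:loc} gives
\[\E X_j\one_{\{X_j>a\}}\le a^{-1/20}(CR^{14})^{21/20}+CR^{-2}\le Ca^{-1/200}.\]
Thus $\E X_j^{p_1}\le C$ for $p_1=401/400$. Let $A=\kappa G^{(j)}$ and let $\Delta$ be its diagonal part. By exchangeability,
\[\E\|A\Delta^{-1/2}\|_2^2=jD_j\le CN,\qquad\E\tr\Delta^{p_1}\le CN.\]
H\"older's inequality with $1/p=1/2+1/(2p_1)$ gives $\E\tr A^p\le CN$. By interlacing, $\E\tr(\kappa G^{(N)})^p\le CN$.

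By Markov's inequality, $\Phi\Phi^\top\succeq t$ outside an event of probability $CN^{-1/4}$. In that case $(\Phi\Phi^\top)^{-1}\preceq2G^{(N)}$. This proves the theorem for $n=\lceil\gamma N\rceil$.

For larger $n$, form as many disjoint groups of $\lceil\gamma N\rceil$ columns as possible. With probability at least $1-CN^{-1/4}$, the good event occurs for at least half of them. Discard the other columns and use the convexity of $A\mapsto\tr A^{-p}$.
\end{proof}

\begin{lemma}[step 1]\label{le:1}
Let $\gamma>1$, $n=\lceil\gamma N\rceil$, $t=\mu\kappa$ and $P=tG$. Then
\[\lim_{\mu\to0}\limsup_{N\to\infty}N^{-1}\E\tr P=0.\]
\end{lemma}
\begin{proof}
Put $\delta=N^{-1}\E\tr P$. The leverages of $n+1$ columns are exchangeable and sum to at most $N$. By rotation invariance, $\E[q(v)/(1+q(v))]\le1/\gamma$ for every $v$. Hence there are $\Lambda,c_0>0$, depending only on $\gamma$, such that $W=\{q\le\Lambda\}$ contains any given $v$ with probability at least $2c_0$.

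Fix a dyadic radius $r=\eta h$, with $\eta$ independent of $N$. Call a segment \emph{full} if the set of $s$ whose direction lies in $W$ has measure at least $2c_0r$. A given segment is full with probability at least $c_0$.

For a full segment $b$, split this set into three consecutive parts of equal measure. Let $\psi_b$ be the function $\psi^1$ of Lemma~\ref{le:1d} for the two outer parts. Divide $[-r,r]$ into $\lceil6/c_0\rceil$ equal intervals. One of them, denoted $I(b)$, lies between the outer parts.

For each interval $I$ of this division define
\[\chi_I(b,x)=|\ip xe|\,\one_{\{b(I)\cap x^\perp\ne\emptyset\}},\qquad F_I(b)=\sum_iP_{ii}\chi_I(b,x_i).\]
Rotation invariance gives $\E[P_{ii}\mid x_i]=\delta$, and $\int\chi_I(b,x)\,dx\ge cr$. Thus $\E F_I(b)\ge c\delta Nr$. Replacing one input or neuron changes $P$ by a matrix of rank at most two and norm at most one. It therefore changes $F_I(b)$ by at most $3$, and the Efron--Stein inequality bounds the variance by $CN$. There are boundedly many intervals, so
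\begin{equation}\label{eq:flat}
\E\big[\one_{\{b\text{ full}\}}F_{I(b)}(b)\big]\ge c\delta Nr-C\sqrt N.
\end{equation}

Let $\Psi_i(b,s)=\psi_b(s)$ if $b$ is full and $\chi_{I(b)}(b,x_i)>0$, and let it vanish otherwise. Its squared norm in $L^2(\mm'_{x_i}\otimes ds)$ is at most $Cr$. On the segments where it is nonzero, $\sigma_{x_i}(b(s))$ equals $|\ip{x_i}e|(s-\tau)_+$ plus an affine function of $s$, with $\tau\in I(b)$. Hence \eqref{eq:flat} gives
\[\E\sum_iP_{ii}\ip{\Psi_i}{\sigma_{x_i}}\ge c\delta Nr^2-Cr\sqrt N.\]
For an upper bound put $g_i=\sum_jP_{ij}\sigma_{x_j}$ and $\rho_i=\min(h,\min_{j\ne i}\rho(x_i,x_j))$. Since $|Pe_i|\le1$, property (i) and Lemma~\ref{le:bessel} show
\[P_{ii}\ip{\Psi_i}{\sigma_{x_i}}\le C\sqrt r\,\|g_i\|_{L^2(W)}+Cr^2Z_i^{1/2}(r/\rho_i)^{1/4}.\]
On $W$ we have $\sum_ig_i^2=|Pm|^2\le tq\le\mu\Lambda Nh^3$. Also $\E(h/\rho_i)\le C$. Sum over $i$, apply Cauchy--Schwarz and divide by $Nr^2$:
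\[\delta\le C\big(\mu^{1/2}\eta^{-3/2}+\eta^{1/4}+(r\sqrt N)^{-1}\big).\]
The last term tends to zero because $d\ge3$. Let $N\to\infty$, then $\mu\to0$, then $\eta\to0$.
\end{proof}

\begin{lemma}[step 2]\label{le:2}
For $\gamma>1$ and $\delta>0$ there is $\lambda\in(0,1]$ such that
\[\E\frac{\lambda q(v)}{1+\lambda q(v)}\le\delta\qquad\text{for all }n\ge\gamma N,\ t>0,\ v\in\Sp.\]
\end{lemma}
\begin{proof}
We may take $v$ uniform and independent of everything else. Let $S_0$ be the sum of $mm^\top$ over the first $\lceil(1+\gamma)N/2\rceil$ columns. Let $S_1$ be the sum over $m(v)$ and $n_1-1$ further columns, where $n_1=\lfloor(\gamma-1)N/3\rfloor$. By (F1), monotonicity and exchangeability, the expectation is at most
\[n_1^{-1}\,\E\tr\big[\lambda S_1(S_0+t+\lambda S_1)^{-1}\big].\]
Raise every eigenvalue of $S_0$ that lies below $\mu\kappa$ to $\mu\kappa$. By (F1), each such operation lowers the trace by at most one. By Lemma~\ref{le:1}, their expected number is at most $\delta n_1/2$ if $\mu$ is small. The remaining trace is at most $\Ne_{\mu\kappa/\lambda}(S_1)$. By \eqref{eq:eff} its mean is at most $CN(\lambda/\mu)^{d/(d+3)}$. Choose $\lambda$ small.
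\end{proof}

\begin{lemma}[step 3]\label{le:3}
For $\gamma>1$ and $\delta_0>0$ there is $\Lambda$ such that the following holds for all $n\ge\gamma N$ and $t>0$, with probability at least $1-\exp(-cN^{1/10})$. In every slab $\Sl(x,r)$ with $r\ge N^{-9/10}$, the set $\{q>\Lambda\}$ has relative measure at most $\delta_0$.
\end{lemma}
\begin{proof}
There is a fixed family of polynomially many slabs such that each slab in question lies in a member of comparable measure. It thus suffices to treat one fixed slab $L$. Let $\delta>0$ be small and $n_0=\lceil(1+\gamma)N/2\rceil$.

Extend the neurons to an infinite i.i.d.\ sequence. Let $z_1,\dots,z_{2J}$ be its first elements of index greater than $n_0$ that lie in $L$, where $J=\lfloor cN|L|\rfloor$. They are i.i.d.\ uniform on $L$. If $c$ is small, they are among the first $n$ neurons with probability at least $1-e^{-cJ}$. With $S_0$ formed from the first $n_0$ columns, put
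\[A_k=\lambda\sum_{l\le k}m(z_l)m(z_l)^\top,\quad G_k=(S_0+t+A_k)^{-1},\quad F_k=\tr A_kG_k.\]
Since $F_k=N-\tr(S_0+t)G_k$, this quantity increases with $k$.

\emph{A tail bound for $F_{2J}$.} Condition on the $z_l$, and regard $F=F_{2J}$ as a function of the rows and of the columns of $S_0$. By (F1) and (F2), rows are increasing and columns are decreasing in the sense of Lemma~\ref{le:thin}.

Take $2N$ row coordinates with rates $(1+\varepsilon)/2$ in $\xi$ and $(1+2\varepsilon)/2$ in $\xi'$. Take $2n_0$ column coordinates with rates $(1-\varepsilon)/2$ and $(1-2\varepsilon)/2$. Here $\varepsilon$ is so small that
\[\gamma':=\frac{1-3\varepsilon}{1+3\varepsilon}\cdot\frac{1+\gamma}2>1.\]
Lemma~\ref{le:thin} applies with some $\theta=\theta(\varepsilon)>0$. Choose $\lambda$ from Lemma~\ref{le:2} for $\gamma'$ and $\delta$.

Except with probability $e^{-cN}$, the configuration $\xi'$ has at most $(1+3\varepsilon)N$ rows and at least $(1-3\varepsilon)n_0$ columns. Each of the $2J$ leverages in $F$ only grows if the other $z_l$ are removed. So $\E F(\xi')\le3\delta J$. With probability at least $1/2$, the configuration $\xi$ has at least $N$ rows and at most $n_0$ columns. Monotonicity and Markov's inequality now give
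\[\PP(F_{2J}>4\delta J)\le2e^{-\theta\delta J}.\]

\emph{Two martingales.} For $J<k\le2J$ let $\ell_k=\lambda m(z_k)^\top G_km(z_k)\in[0,1]$. Condition on the inputs and on $S_0$.
\begin{itemize}
\item Given $z_1,\dots,z_{k-1}$, the mean of $\ell_k$ is the average over $L$ of $\lambda q_k/(1+\lambda q_k)$, where $q_k=m^\top G_{k-1}m$. If all $z_l$ are among the first $n$ neurons, then $q_k\ge q$.
\item Given the unordered set $\{z_1,\dots,z_k\}$ and $z_{k+1},\dots,z_{2J}$, the mean of $\ell_k$ is $F_k/k\le F_{2J}/J$.
\end{itemize}
Apply Azuma's inequality to $\sum\ell_k$, once forward and once backward in $k$. Outside an event of probability $Ce^{-cJ}$, the average of $\lambda q/(1+\lambda q)$ over $L$ is at most $6\delta$. Then $\{q>1/\lambda\}$ has relative measure at most $12\delta$ in $L$.
\end{proof}

\begin{lemma}[step 4]\label{le:4}
For $\gamma>1$, $n\ge\gamma N$, $t\ge\kappa N^{-5/4}$ and $1\le R\le N^{1/100}$, the bound \eqref{eq:loc} holds.
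\end{lemma}
\begin{proof}
Let $a=Ge_i/G_{ii}$ and $g=\sum_ja_j\sigma_{x_j}$. Then $a_i=1$, $|a|=R_i$ and
\begin{equation}\label{eq:Q}
\sum_kg(v_k)^2+t|a|^2=1/G_{ii}.
\end{equation}
Let $G_0$ and $q_0$ be formed from the first $n_0=\lceil(1+\gamma)N/2\rceil$ columns. Call the next $n_1=\lfloor(\gamma-1)N/3\rfloor$ neurons \emph{fresh}. Let $W=\{q_0\le\Lambda\}$, with $\Lambda$ from Lemma~\ref{le:3} for a small $\delta_0=\delta_0(d)$.

Let $\rho_1\le\rho_2$ be the two smallest of the numbers $\min(h,\rho(x_i,x_j))$, $j\ne i$. Take $Z$ from Lemma~\ref{le:bessel} for $\mm_{x_i}$. With a large constant $C_1$, set
\[H=C_1ZR^2,\qquad Y=h^3\rho_1^{-14/5}\rho_2^{-1/5}.\]
For $s\le s'\le1$ we have $\PP(\rho_1\le sh,\,\rho_2\le s'h)\le C(ss')^d$. Since $d\ge3$, the variable $Y$ has bounded moments of every order below $15/14$.

Discard the event that the conclusion of Lemma~\ref{le:3} fails, that $\rho_1<N^{-4/5}$, or that $H>N^{1/25}$. It has probability at most $CN^{-7/5}$. Because $\kappa G_{ii}\le N^{5/4}$, its contribution to \eqref{eq:loc} is bounded.

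\emph{A test function.} We will choose a dyadic radius $r\ge\rho_1/(2H^2)\ge N^{-9/10}$. By Lemma~\ref{le:3}, a set of segments of $\mm_{x_i}$-measure at least $1/2$ is \emph{good} in the following sense: at least half of $[-r,-r/2]$ and half of $[r/2,r]$ have directions in $W$. On good segments take $\psi^0,\psi^1$ from Lemma~\ref{le:1d} for these two subsets. We define $\Psi$ on good segments and let it vanish on the others, so that $\|\Psi\|^2\le Cr$. Suppose that $R_i\le R$.

\emph{Case 1: $\rho_2<H^3\rho_1$.} Let $r$ be the largest dyadic radius at most $\rho_1/H^2$, and let $\Psi=\psi^1$. Then $\ip\Psi{\sigma_{x_i}}\ge r^2/2$. By Lemma~\ref{le:bessel}, the other terms of $g$ contribute at most
\[Cr^2Z^{1/2}R\,(r/\rho_1)^{1/4}\le CC_1^{-1/2}r^2.\]
Hence $\ip\Psi g\ge r^2/4$.

\emph{Case 2: $\rho_2\ge H^3\rho_1$.} Let $r$ be the largest dyadic radius at most $\rho_1^{4/5}\rho_2^{1/5}H^{-2/5}$. Then $r\ge4\rho_1$. Let $x'$ be the input with $\rho(x_i,x')=\rho_1$. On the segment through $\omega$, the function $\sigma_{x'}$ has its kink at $\tau=-\ip\omega{x'}/\ip{x_i}{x'}$, and $|\tau|\le r/2$. Put
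\[\Psi=\operatorname{sgn}(\tau)\big(\psi^0+(\tau/r)\psi^1\big).\]
On each good segment this annihilates $\sigma_{x'}$ and pairs with $\sigma_{x_i}$ to $r|\tau|\ge r|\ip\omega{x'}|$. Thus $\ip\Psi{\sigma_{x_i}}\ge cr\rho_1$. The remaining terms of $g$ contribute at most
\[Cr^2Z^{1/2}R\,(r/\rho_2)^{1/4}\le CC_1^{-1/2}r\rho_1.\]
Hence $\ip\Psi g\ge cr\rho_1$.

In both cases a change of variables gives $\ip\Psi g=\int_\Sp\phi g$, where $|\phi|\le C$ and $\phi$ is supported on $W\cap\Sl(x_i,r)$. Neither $r$ nor $\phi$ depends on the fresh neurons. Both cases yield
\begin{equation}\label{eq:signal}
\Big(\int\phi g\Big)^2\ge\frac{c\,rh^3}{YH^7}.
\end{equation}

\emph{Passing to the fresh neurons.} Let $\beta=G_0^{1/2}m$, so that $|\beta|^2\le\Lambda$ on $W$. We have $g=\ip\beta{G_0^{-1/2}a}$, and $|G_0^{-1/2}a|^2\le1/G_{ii}$ by \eqref{eq:Q}. With sums over the fresh neurons,
\[n_1\int\phi g=\sum_k\phi(v_k)g(v_k)-\ip\zeta{G_0^{-1/2}a},\qquad\zeta=\sum_k\Big(\phi(v_k)\beta(v_k)-\int\phi\beta\Big).\]
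Put $\Xi=(Nr)^{-1}(\sum_k\phi(v_k)^2+|\zeta|^2)$. Given the inputs and the first $n_0$ neurons, the variables $\phi(v_k)$ and $\phi(v_k)\beta(v_k)$ are independent in $k$, bounded, and nonzero with probability at most $Cr$. Since $Nr\ge1$, the conditional mean of $\Xi^2$ is bounded.

Cauchy--Schwarz and \eqref{eq:Q} give $(\int\phi g)^2\le C\Xi r/(NG_{ii})$. With \eqref{eq:signal} we obtain $\kappa G_{ii}\le C\Xi YZ^7R^{14}$. Integrate over the fresh neurons, and then apply H\"older's inequality to $YZ^7$, using $21/20<15/14$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dd}}\label{sec:pfdd}
We now use a normalization that covers both sides of the threshold:
\begin{gather*}
M=\min(n,N),\qquad h=M^{-1/d},\qquad\kappa=\max(n,N)h^3,\\
S=\Phi^\top\Phi/\kappa,\qquad\Sigma=N\Sigma_0/\kappa,\qquad\Gamma_z=(S+z)^{-1/2}\Sigma(S+z)^{-1/2},
\end{gather*}
and $\Gamma=\Gamma_1$. Then $\|\RN_w\|^2_{L^2}=(\kappa/N)w^\top\Sigma w$, and \eqref{eq:eff} becomes
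\begin{equation}\label{eq:eff2}
\E\Ne_t(S)\le\E\Ne_t(\Sigma)\le CMt^{-d/(d+3)}.
\end{equation}
The noise contributes $\varsigma^2V_N$ to $\mathcal R(w^\infty)$, where $V_N=N^{-1}\tr\Sigma S^+$.

\begin{proof}[Proof of Theorem~\ref{thm:dd}]
By Theorem~\ref{thm:edge}, applied to $\Phi$ or $\Phi^\top$, and by Lemma~\ref{le:samp} below,
\begin{equation}\label{eq:two}
\|(S+1)S^+\|_p^p=O_\PP(M),\qquad\|\Gamma\|_k^k=O_\PP(M)\quad\text{for all }k\ge1.
\end{equation}
The constants are uniform over $\gamma\notin(1/2,2)$.

\emph{Step 1: small eigenvalues are negligible.} Let $g_z(s)=\min(1,z/s)$ and $\theta=\sqrt p-1$. We have $(1+1/s)g_z(s)\le z^\theta(1+1/s)^{\sqrt p}$. H\"older's inequality with exponent $\sqrt p$ and \eqref{eq:two} give
\begin{equation}\label{eq:ui}
\sup_{z>0}z^{-\theta}N^{-1}\tr\Sigma S^+g_z(S)=O_\PP(1).
\end{equation}

\emph{Step 2: $V_N$ converges.} Fix $z,\lambda>0$. By \eqref{eq:eff2}, the function $\log(s+z)$ is uniformly integrable for the expected spectral distributions of $S$ and $S+\lambda\Sigma$. By Lemma~\ref{le:esd} below,
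\[N^{-1}\log\frac{\det(S+\lambda\Sigma+z)}{\det(S+z)}=N^{-1}\tr\log(1+\lambda\Gamma_z)\]
therefore converges in probability to a constant. It differs from $\lambda N^{-1}\tr\Gamma_z$ by at most $C_z\lambda^2N^{-1}\tr\Gamma^2$. Letting $\lambda\to0$ shows that $N^{-1}\tr\Gamma_z$ converges in probability to a constant.

The function $2/(s+2z)-1/(s+z)$ vanishes at $s=0$. For $s>0$ it differs from $1/s$ by at most $3g_z(s)/s$. By \eqref{eq:ui}, $V_N$ is within $z^\theta O_\PP(1)$ of $N^{-1}(2\tr\Gamma_{2z}-\tr\Gamma_z)$. Hence $V_N$ converges in probability to a finite constant $V_d(\gamma)$. This holds along every sequence with $n/N\to\gamma$, so a diagonal argument shows that $V_d$ is continuous.

\emph{Step 3: the bias vanishes.} Each estimator in the theorem has the form $(1-g(S))\Phi^+y$, where $g(0)=1$ and $0\le g\le g_z$ for some $z=z_N\to0$. Indeed, $g(s)$ is $\one_{\{s=0\}}$, $e^{-2T\kappa s}$ or $\tilde\lambda/(\tilde\lambda+\kappa s)$. By \eqref{eq:ui}, the noise contributes $\varsigma^2V_N+o_\PP(1)$ in each case.

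Let $a_k=\alpha(v_k)/n$ and $\delta_i=(f^*-\RN_a)(x_i)$. Then $\E|a|^2\le C/n$, $\E\|\RN_a-f^*\|^2\le C/n$ and $\E|\delta|^2\le C$. The noiseless estimator is $a-g(S)a+(1-g(S))\Phi^+\delta$. For $z\le1$, the networks given by the last two terms have squared norms at most
\[2(\kappa/N)\|\Gamma\|\,|a|^2\qquad\text{and}\qquad N^{-1}\|\Gamma\|\,\|(S+1)S^+\|\,|\delta|^2.\]
Both tend to zero in probability by \eqref{eq:two}, because $p>1$ and $k$ is arbitrary.

\emph{Step 4: the pole.} We follow the leave-one-out arguments of \cite{Mou,Hol}. Let $\gamma<1$ and $\varphi(x)=(\sigma_{v_k}(x))_k$. On the event of full rank, put $q(x)=\varphi(x)^\top(\Phi^\top\Phi)^{-1}\varphi(x)$, so that $\int q=V_N$. The leverages of $N+1$ inputs sum to $n$ with probability tending to one. Exchangeability and Jensen's inequality give $V_d/(1+V_d)\ge\gamma$.

Let $\gamma>1$. On $\mathcal E$, the functions $\ell_i=\RN_{\Phi^+e_i}$ satisfy $\ell_i(x_j)=\delta_{ij}$ and $V_N=\sum\|\ell_i\|^2$. Consider the space of networks vanishing at all $x_j$ with $j\ne i$. Let $K_i$ be the sum of squares of an $L^2$-orthonormal basis of it. Then $1\le\|\ell_i\|^2K_i(x_i)$. The function $K_i$ does not depend on $x_i$, and its integral is at most $n-N+1$ if the other rows are linearly independent. Thus
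\[\E[\one_{\mathcal E}/V_N]\le N^{-2}\sum_i\E[\one_{\mathcal E}K_i(x_i)]\le(n-N+1)/N.\]
Fatou's lemma completes the proof of \eqref{eq:pole}.

\emph{Step 5: the bounds \eqref{eq:sides}.} The upper bound follows from \eqref{eq:two} and H\"older's inequality. For $\gamma\le1/2$ the lower bound follows from \eqref{eq:pole}. For $\gamma\ge2$, Theorem~\ref{thm:edge} shows that with probability at least $1/2$, at least half of the indices satisfy $nh^3|\Phi^+e_i|^2\le C$. For these, \eqref{eq:point} below with $x=x_i$ and $r=ch$ gives $\|\ell_i\|^2\ge c/N$.
\end{proof}

Let $\mathcal F$ be the event that every slab $\Sl(x,r)$ with $r\ge n^{-9/10}$ contains at most $Cnr$ neurons. By Chernoff's bound and a net argument, $\PP(\mathcal F)\to1$.

\begin{lemma}[Sampling inequality]\label{le:samp}
On $\mathcal F$, for all $w$, $x$ and $r\in[n^{-9/10},1]$,
\begin{equation}\label{eq:point}
\RN_w(x)^2\le Cr^{-d}\|\RN_w\|_{L^2}^2+Cnr^3|w|^2.
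\end{equation}
Moreover $\E[\one_{\mathcal F}\tr\Gamma^k]\le C_kM$ for all $k\ge1$. The constants do not depend on $n/N$.
\end{lemma}
\begin{proof}
The average of $y$ over the cap $|y-x|\le r$ equals $c_rx$ with $c_r\ge1/2$. Compare $\sigma_v(x)$ with $c_r^{-1}$ times the average of $\sigma_v$ over this cap. The difference vanishes unless $v\in\Sl(x,r)$, and is at most $Cr$ otherwise. Cauchy--Schwarz gives \eqref{eq:point}.

Condition on neurons for which $\mathcal F$ holds. For $h\le r\le1$ let $t=(r/h)^{d+3}$. Then \eqref{eq:point} says that
\[Y_i=4u\,(\Sigma+t)^{-1/2}\,\frac{\varphi(x_i)\varphi(x_i)^\top}{\kappa}\,(\Sigma+t)^{-1/2}\preceq I\]
for $u=cNr^d\ge c(r/h)^d$. We have $\sum\tr\E Y_i\le\min(N,4un)$. For $u\ge2$, Lemma~\ref{le:ch} gives $\Sigma/2-S\preceq(\Sigma+t)/4$ on a subspace of expected codimension at most $CMe^{-u/2}$. On this subspace $\Sigma\preceq4S+t$.

So $\Gamma$ has in expectation at most $CM\exp(-ct^{d/(d+3)})$ eigenvalues above $4+t$, for $C\le t\le h^{-d-3}$. It has none above $h^{-d-3}\ge\|\Sigma\|$. Its eigenvalues below any fixed constant contribute at most $C_k\Ne_1(\Gamma)\le C_k\Ne_1(\Sigma)$, which \eqref{eq:eff2} controls. Summation over dyadic values of $t$ finishes the proof.
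\end{proof}

\begin{lemma}[Limiting spectrum]\label{le:esd}
Let $n/N\to\gamma\in(0,\infty)$ and $\lambda\ge0$. The empirical eigenvalue distribution of $S+\lambda\Sigma$ converges weakly in probability to a law depending only on $d,\gamma,\lambda$.
\end{lemma}
\begin{proof}
We use the moment method. Up to a convergent scalar factor, we may take $h=N^{-1/d}$ and $\kappa=Nh^3$. Replacing one input or neuron is a perturbation of rank at most two. By the bounded differences inequality it suffices to treat the expected distribution. Write $S+\lambda\Sigma=A^*A$, where $A:\R^n\to\R^N\oplus L^2$ is given by $Aw=\kappa^{-1/2}(\Phi w,\sqrt{\lambda N}\,\RN_w)$. This operator is linear in the activation function.

\emph{Truncation.} Let $\chi$ be an even Schwartz function whose Fourier transform has compact support and equals one near zero. Put $\chi_a=a^{-1}\chi(\cdot/a)$ and decompose
\[\sigma=(\sigma-\sigma*\chi_{\varepsilon h})+h\psi(\cdot/h)+\sigma*\chi_{h/\varepsilon}.\]
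Here $\psi$ is an even Schwartz function, independent of $h$, whose Fourier transform vanishes near zero.

The first term has the form $\varepsilon h\,\zeta(\cdot/(\varepsilon h))$ with $\zeta$ bounded and rapidly decaying. Its contribution to $A$ has expected squared Hilbert--Schmidt norm at most $C\varepsilon^3N$. The last term is entire and bounded by $Ce^{C\varepsilon/h}$ on a fixed complex neighborhood of $[-1,1]$. On $[-1,1]$ it is therefore within $e^{-\varepsilon/h}$ of a polynomial of degree $C\varepsilon/h$, which contributes rank at most $C\varepsilon^dN$.

By the rank and Hoffman--Wielandt inequalities for singular values \cite[Appendix A]{BS}, it suffices to prove the claim for the activation $h\psi(\cdot/h)$ and then let $\varepsilon\to0$.

\emph{Kernels.} Identify $x$ with $-x$, and let $\nu$ be $N$ times the uniform measure. Let $U$ be the operator on $L^2(\nu)$ with kernel $U(x,v)=h^{(d-1)/2}\psi(\ip xv/h)$. Call a sequence of rotation-invariant kernels $K$ \emph{local} if it has two properties: $|K(x,y)|\le C_j(1+\rho(x,y)/h)^{-j}$ for every $j$, and $K(x,y)$ converges whenever $\rho(x,y)/h$ does.

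Put local kernels on the edges of a connected graph and integrate over vertices with respect to $\nu$. If two vertices are left free, the result is local. If one is left free, it is a convergent constant. Both facts follow by dominated convergence in coordinates rescaled by $h$.

We check that $U^2(x,y)=h^{-1}\int\psi(\ip xv/h)\psi(\ip yv/h)\,dv$ is local. If $\rho(x,y)/h\to\varrho$, it converges to
\[c\int_{-1}^1\int_\R\psi(s)\psi(s+\varrho s')(1-s'^2)^{(d-3)/2}\,ds\,ds'.\]
Let $\rho=\rho(x,y)\ge h$. On $[-\rho/10,\rho/10]^2$, the joint density of $(\ip xv,\ip yv)$ has derivatives of order $j$ bounded by $C_j\rho^{-1-j}$. All moments of $\psi$ vanish, so by Taylor's formula this square contributes $O((h/\rho)^j)$. Outside the square, one factor $\psi$ is $O((h/\rho)^j)$ and the other has absolute integral $O(h)$. This proves the decay.

Hence all even powers of $U$ are local, and $\|U\|\le C$. Put $D=h^{1-d}$. Each odd power has a kernel bounded by $CD^{-1/2}$, whose absolute $\nu$-integral in either variable is at most $CD^{1/2}$.

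\emph{Convergence of moments.} By the rank inequality we may replace inputs and neurons by independent Poisson processes $\Pi$ and $\Pi'$ of intensities $\nu$ and $\gamma\nu$. Then $\tr(S+\lambda\Sigma)^k$ is the integral of a cycle of $2k$ kernels $U$, alternately against $\Pi+\lambda\nu$ and $\Pi'$.

Split each measure into its mean and its centered part. A mean composes the two adjacent kernels. By the moment--cumulant formula, the centered parts give a sum over partitions into blocks of size at least two, each block belonging to one process. Each block is merged into a single vertex and integrated against the intensity. We obtain finitely many connected graphs with two types of vertices. Local edges join equal types, and odd powers of $U$ join different types.

Call the connected components of the local edges \emph{clusters}. Each cluster meets an even number of odd edges, because the graph comes from a cycle. Suppose a cluster meets exactly two, say $U^a$ and $U^b$. Integrating it out gives $U^aKU^b$, where $K$ is local or a convergent multiple of the identity. Rotation-invariant operators commute, so this is the local edge $KU^{a+b}$. Repeat this reduction as long as possible.

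If no odd edge remains, the integral divided by $N$ converges. Otherwise there are $l$ clusters, each meeting at least four odd edges, and hence $l'\ge2l$ odd edges. Integrate along a spanning tree that uses $l-1$ odd edges, and bound all other kernels by their suprema. The result is at most
\[CND^{(l-1)/2}D^{-(l'-l+1)/2}\le CN/D=o(N).\]
Thus all moments converge.

\emph{Determinacy.} The vectors $U(\cdot,v_k)$ have bounded norm in $L^2(\nu)$, and $\|U\|\le C$. By Lemma~\ref{le:ch}, $\Sigma$ has in expectation at most $CNe^{-u}$ eigenvalues above $Cu$, for $u\geq2$. On $\mathcal F$ the rows $(U(x_i,v_k))_k$ have bounded norm, so the same holds for $S-2\Sigma$. Every subsequential limit therefore has exponential tails and is determined by its moments.
\end{proof}
\end{document}
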